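# CLEARING RESTARTING AUTOMATA: EXACT THRESHOLDS FOR EQUIVALENCE AND CHARACTERISTIC SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černo showed that clearing restarting automata can be identified in the limit, and that his algorithm may need exponentially long samples. We determine when the samples have any computable bound. Consider automata with contexts of length $k$, instructions of width at most $l$, and at most $m$ letters, where $l$ and $m$ may be infinite. Some learner has computably bounded characteristic samples if and only if equivalence is decidable. Both fail exactly when $k\ge1$, $l\ge 2k+1$, $m\ge2$, and $l$ or $m$ is infinite. The main step shows that, over unbounded alphabets, equivalence is undecidable even if every instruction erases one letter after looking at one neighboring symbol. On the other hand, for $k=1$ positive samples of quadratic size suffice to collect all useful instructions, which answers a question of Černo.

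**Keywords:** clearing restarting automata, grammatical inference, characteristic samples, insertion systems, undecidability.

## 1. Introduction

A clearing restarting automaton [5] repeatedly erases a subword that stands in a permitted context, and accepts if nothing remains. It has neither states nor auxiliary symbols, which makes it a natural target for grammatical inference. Černo [4] gave an algorithm that identifies these automata in the limit. It collects candidate instructions from positive samples and then discards the wrong ones with the help of negative samples. He showed that with contexts of length two the first phase can require exponentially long words, and asked whether this can happen with contexts of length one. He also listed the decidability of equivalence as open.

Read backwards, these automata are insertion systems with end markers. Without any contexts, equivalence is decidable (Haussler [7]). With contexts of length three, insertion systems can encode all recursively enumerable languages (Kari and Sosík [10]). Malcher [11] proved that equivalence and several other questions are undecidable for insertion systems, and transferred undecidability results to clearing restarting automata. We therefore do not claim undecidability for unrestricted contexts as new. Mráz and Otto [12] had earlier shown that $\lambda$-confluence is undecidable. As far as we know, equivalence remained open for contexts of length one, where all accepted languages are context-free [5].

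We show that each of two minimal kinds of context already makes equivalence undecidable. Over unbounded alphabets, rules of the forms $ab\to a$ and $ab\to b$ suffice. This sharpens the theorem of Blattner [2] and Salomaa [15] on equality of sets of sentential forms. It also contrasts with the theorem of Beaudry et al. [1] that only regular languages arise if every pair $ab$ has exactly one of these two rules. Over two letters, with no bound on the erased words, the end markers suffice as the only contexts. In that case one of the two automata can be fixed.

Together with matching decidable cases, these results classify all combinations of context length, width and alphabet size. In each undecidable case, every learner needs samples whose length has no computable bound. For contexts of length one, the difficulty for Černo's algorithm lies in the second phase, since quadratic data suffice for the first. For contexts of length two, we raise his exponential lower bound for the first phase beyond every computable function.

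Section 2 contains the definitions, and Section 3 relates samples to equivalence. Section 4 gives the upper bounds. Section 5 gives the lower bounds and the classification, and Section 6 concludes.

## 2. Theoretical Background

We write $\lambda$ for the empty word. The *sentinels* $¢$ and $\$$ are not letters.

**Definition 2.1** ([5])**.** A *clearing restarting automaton* is a pair $M=(\Sigma,I)$, where $I$ is a finite set of *instructions* $(x,z,y)$ with $x\in\{\lambda,¢\}\Sigma^*$, $z\in\Sigma^+$ and $y\in\Sigma^*\{\lambda,\$\}$. The instruction $\phi=(x,z,y)$ allows the step $uzv\vdash^{(\phi)}uv$ if $x$ is a suffix of $¢u$ and $y$ is a prefix of $v\$$. We put $L(M)=\{w\mid w\vdash^*\lambda\}$. The *width* of $\phi$ is $|xzy|$, and $\mathsf{size}(M)$ is the sum of all widths.

We call $M$ a *$k$-cl-RA* if all its left contexts lie in $LC_k=\Sigma^k\cup ¢\Sigma^{\le k-1}$ and all its right contexts lie in $RC_k=\Sigma^k\cup\Sigma^{\le k-1}\$$. Here $LC_0=RC_0=\{\lambda\}$.

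An instruction with contexts of length at most $k$ can be *padded*, that is, replaced by all its extensions with contexts in $LC_k\times RC_k$. This preserves $\vdash$ and gives width at most $|z|+2k$.

An instruction of $M$ is *useful* if it occurs in an accepting computation. Following [4], an arbitrary instruction $\phi$ is *bad* for $M$ if $w_-\vdash^{(\phi)}w_+$ for some $w_-\notin L(M)$ and $w_+\in L(M)$. Let $M+\phi$ be $M$ with $\phi$ added. Induction on accepting computations shows that $\phi$ is bad if and only if $L(M+\phi)\ne L(M)$.

**Definition 2.2.** A *neighbor system* over $\Gamma$ is a set $R$ of rules $pq\to p$ and $qp\to p$ with $p,q\in\Gamma$. We say that $p$ *erases $q$ on its right* or *on its left*, respectively. The rule $pp\to p$ is read as erasing on the right. Given $F\subseteq\Gamma$, a word *wins* if it reduces to a word whose last letter is in $F$. The set of winning words is $W(R,F)$.

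A word wins if it has a winning suffix or reduces to a winning word. The next notion isolates the part of a reduction that happens at a given cut.

**Definition 2.3.** The *central pairs* with root $f\in\Gamma$ are obtained from $(f,\lambda)$ by repeating the following step. Given $(u,v)$, choose a letter $c$ that the last letter of $u$ erases on its right, or that the first letter of $v$ erases on its left. Then pass to either $(uc,v)$ or $(u,cv)$.

Every central pair satisfies $uv\vdash^*f$. We need a converse.

**Lemma 2.1.** *Suppose that $uv\vdash^*f$, where the surviving letter is the first letter of $u$. Then there is a central pair $(u',v')$ with root $f$ such that $u\vdash^*u'$ and $v\vdash^*v'$. Moreover, $u'$ has the same last letter as $u$, and $v'$ has the same first letter as $v$ if $v\neq\lambda$.*

*Proof.* We use induction on $|uv|$. The case $|uv|=1$ is trivial. Let the first step erase $c$ and produce the pair $(u_1,v_1)$, and let $(u_1',v_1')$ be given by induction. If $c$ is the last letter of $u$, take $(u_1'c,v_1')$. If it is the first letter of $v$, take $(u_1',cv_1')$. Otherwise the step takes place inside $u$ or inside $v$ and leaves the letters at the cut unchanged, so take $(u_1',v_1')$. □

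## 3. General Setting

Let $k\ge0$ be an integer and let $l,m\in\{1,2,\dots,\infty\}$. The class $\mathcal C(k,l,m)$ consists of the $k$-cl-RA with widths at most $l$ and at most $m$ letters. Its *equivalence problem* asks whether two members over the same alphabet accept the same language.

A *target* is a pair $(M,n)$, where $M=(\Sigma,I)$ is in the class and the integer $n\le l$ bounds its widths. The size of the target is $\mathsf{size}(M)+|\Sigma|+n$. A *sample* is a pair $(S^+,S^-)$ of finite sets of words with $\lambda\in S^+$. It is *consistent* with $M$ if $S^+\subseteq L(M)$ and $S^-\cap L(M)=\emptyset$. A *learner* is any function, computable or not, that receives $\Sigma,k,n$ and a sample, and returns a language or fails.

**Definition 3.1.** A consistent sample is *characteristic* for a target and a learner if the learner returns $L(M)$ on every consistent sample containing it. The learner has *computably bounded samples* if there is a computable $f$ such that every target of size $s$ has a characteristic sample whose words have length at most $f(s)$.

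The learner $\mathsf{Infer}$ of [4] considers instructions with contexts in $LC_k\times RC_k$ and width at most $n$. We use it with the function $\mathsf{Assumptions}_{cl3}$, which proposes every such instruction that reduces a word of $S^+$ to another word of $S^+$ in one step. The learner discards every candidate that reduces a word of $S^-$ to a word of $S^+$ in one step. It then simplifies the remaining set without changing its language. It returns the result if that is consistent with the sample, and fails otherwise.

The most liberal sample-based function in [4], $\mathsf{Assumptions}_{cl1}$, proposes $(x,z,y)$ whenever both $xzy$ and $xy$ are subwords of words in $¢S^+\$$.

The following lemma combines the sample construction of [4, Theorem 4.1] with an argument of de la Higuera [8].

**Lemma 3.1.** *For every class $\mathcal C(k,l,m)$ the following are equivalent:*

1. *The equivalence problem is decidable.*
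2. *$\mathsf{Infer}$ has computably bounded samples.*
3. *Some learner has computably bounded samples.*

*Proof.* (1 ⇒ 2) Given $(M,n)$, equivalence tests determine which of the finitely many instructions under consideration are bad. They also give an inclusion-minimal $J\subseteq I$ that accepts $L(M)$. Every member of $J$ is useful.

By exhaustive search, find accepted words $w\vdash^{(\phi)}w'$ for each $\phi\in J$, and witnesses $w_-,w_+$ for each bad instruction. These words and $\lambda$ form a sample. On every consistent extension, the filtering phase keeps $J$ and keeps no bad instruction, so the output is $L(M)$. Up to renaming there are finitely many targets of each size, and we take the maximal word length over them.

(2 ⇒ 3) is trivial.

(3 ⇒ 1) Given $M$ and $N$, let $n$ be their maximal width, and let $b$ be the larger of the length bounds for $(M,n)$ and $(N,n)$. Suppose that the automata agree on all words of length at most $b$. Then the union of the two characteristic samples is consistent with both. On this union the learner returns both $L(M)$ and $L(N)$, so the languages are equal. It therefore suffices to test the words of length at most $b$. □

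## 4. Positive Results

We first answer the question that follows Example 4.3 in [4]: with contexts of length one, collecting the instructions never requires exponential data.

**Theorem 4.1.** *For every 1-cl-RA $M=(\Sigma,I)$ there is a set $S^+\subseteq L(M)$ of at most $|I|+1$ words, each of length at most $\mathsf{size}(M)$, from which $\mathsf{Assumptions}_{cl3}$ proposes all useful instructions of $M$.*

*Proof.* Start with $S^+=\{\lambda\}$ and repeat the following step as long as possible. Choose an unmarked instruction $(x,z,y)$ and a word $w\in S^+$ such that $xy$ occurs in $¢w\$$. Mark the instruction, insert $z$ at that occurrence, and add the new word to $S^+$. Each word is built using each instruction at most once, which gives the bounds. All marked instructions are proposed.

Let $G$ be the final set of subwords of length two of words in $¢S^+\$$. We claim that an accepting computation of a word $w$ uses only marked instructions, and that all subwords of length two of $¢w\$$ lie in $G$. This holds for $\lambda$.

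Suppose that $w\vdash w'$ by $(x,z,y)$ and that the claim holds for $w'$. Then $xy\in G$, so the instruction is marked, and $xzy$ occurs in a word of $¢S^+\$$. Every subword of length two of $¢w\$$ occurs in $xzy$ or in $¢w'\$$. The claim follows by induction. □

**Theorem 4.2.** *Equivalence is decidable for $\mathcal C(k,l,m)$ if $k=0$, or $l\le2k$, or $m=1$, or both $l$ and $m$ are finite.*

*Proof.* The case $k=0$ is known [7]. Indeed, $L(M)\subseteq L(N)$ if and only if $z\in L(N)$ for every instruction $(\lambda,z,\lambda)$ of $M$, because a reduction of $z$ to $\lambda$ can be carried out in any context. If $l$ and $m$ are finite, there are only finitely many instances up to renaming.

If $l\le2k$, every instruction contains a sentinel. If $m=1$, we can arrange this by replacing each sentinel-free $(x,z,y)$ with $(¢x,z,y)$. It remains to show that $L(M)$ is effectively regular when every instruction contains a sentinel.

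Let $n$ bound the widths, and read the instructions backwards as insertions. Every accepted word of length at least $2n$ arises from an accepted word $uv$ with $|u|=n$ and $n\le|v|<2n$. From then on, instructions with both sentinels do not apply. Those with $¢$ rewrite a prefix of the part $u$, and those with $\$$ independently rewrite a suffix of the part $v$.

The words obtainable from a given word by a finite set of prefix-rewriting rules form an effectively regular set [3], and likewise for suffixes. Hence $L(M)$ is effectively the union of a finite set and finitely many products of regular sets. □

## 5. Negative Results

We treat neighbor systems in two steps. First we show that it is undecidable whether all words of a regular language win. Then we build the regular language into the system itself.

In the first step, two halves of a word act as two tapes, and control passes back and forth between them. Storing control information in tape positions is familiar from stateless multihead automata [9]. Here we also need guards, which prevent a letter from acting before control is passed to it.

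**Lemma 5.1.** *Given a neighbor system $R_0$ over $A$ that contains all rules $aa\to a$, a set $\Omega\subseteq A$, and a regular language $K\subseteq A^+$, it is undecidable whether $K\subseteq W(R_0,\Omega)$.*

*Proof.* For morphisms $g_1,g_2:\Delta^*\to\Theta^*$ it is undecidable whether $g_1(p)=g_2(p)$ for some $p\in\Delta^+$ [13]. For $p\in\Delta^+$ and $q\in\Theta^*$ we construct a word $U(p,q)$ that wins if and only if $q\ne g_1(p)$ or $q\ne g_2(p)$.

*The rules.* Let $\bot$ be a new end symbol. We use tracks $\mu\in\{1,2\}$, symbols $\theta\in\Theta\cup\{\bot\}$ and parities $\pi\in\{0,1\}$. The *left types* are $\mathsf S$, $\mathsf P_{\mu,\pi}$ and the *alarms* $\mathsf A_{\mu,\theta}$. The *right types* are $\mathsf C_{\mu,\theta,\pi}$. Table 1 assigns two sets to each type. A dot stands for an arbitrary index.

**Table 1.** The sets Pass and Wake.

| Type $t$ | $\mathrm{Pass}(t)$ | $\mathrm{Wake}(t)$ |
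|---|---|---|
| $\mathsf S$ | $\mathsf C_{\cdot,\cdot,1}$ | $\mathsf C_{\cdot,\cdot,1}$ |
| $\mathsf P_{\mu,\pi}$ | right types other than $\mathsf C_{\mu,\cdot,1-\pi}$ | $\mathsf C_{\mu,\cdot,1-\pi}$ |
| $\mathsf A_{\mu,\theta}$ | all right types | none |
| $\mathsf C_{\mu,\theta,\pi}$ | left types other than $\mathsf P_{\mu,\pi}$ | $\mathsf P_{\mu,\pi}$, and $\mathsf A_{\mu,\theta'}$ for $\theta'\ne\theta$ |

Each type $t$ is a letter, called a *token*. Each $t\ne\mathsf S$ has two further letters, its *guard* $\check t$ and its *cap* $\hat t$. Its *unit* is the word $\hat t\,t\,\check t$ for a left type and $\check t\,t\,\hat t$ for a right type. Let $\Omega$ be the set of alarm tokens.

Besides $aa\to a$, the system has the following rules for each left type $t$, and their mirror images for each right type.

- The cap $\hat t$ erases $t$ and $\check t$ on its right.
- The token $t$ erases on its right all tokens of right types, the caps of types in $\mathrm{Pass}(t)$, and the guards of types in $\mathrm{Wake}(t)$.

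*The words.* The word $U(p,q)$ is a left half followed by a right half. We list each half from the center outwards.

For $p=p_1p_2\cdots$, write down the symbols of $g_1(p_1),g_2(p_1),g_1(p_2),g_2(p_2),\dots$, assigning those produced by $g_\mu$ to track $\mu$. Then add one $\bot$ for each track. The left half starts with the single letter $\mathsf S$. For each symbol in the list, if it is the $r$-th symbol of track $\mu$ and equals $\theta$, there follow the units of $\mathsf A_{\mu,\theta}$ and $\mathsf P_{\mu,r\bmod2}$. Call these units $\mathsf A(\mu,r)$ and $\mathsf P(\mu,r)$.

The right half consists of the units $\mathsf C(1,1),\mathsf C(2,1),\mathsf C(1,2),\mathsf C(2,2),\dots$. Here $\mathsf C(\mu,r)$ has type $\mathsf C_{\mu,\theta,r\bmod 2}$, where $\theta$ is the $r$-th symbol of $q\bot$.

We use the same names for the tokens of these units. Both halves are finite-state transductions, up to reversal, so the set $K$ of all words $U(p,q)$ is regular.

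A token is *woken* when its guard is erased while the token is still present.

($\Leftarrow$) Suppose that $g_\mu(p)\ne q$. Then $g_\mu(p)\bot$ and $q\bot$ have different symbols at some position $r$. We let each token in the sequence
$$\mathsf S,\ \mathsf C(\mu,1),\ \mathsf P(\mu,1),\ \mathsf C(\mu,2),\ \dots,\ \mathsf C(\mu,r),\ \mathsf A(\mu,r)$$
wake the next one. A newly woken token first erases the token that woke it, and that token's cap if it has one. Each further unit in the way is reduced to its cap, which is then erased. Table 1 permits all these steps. Finally the alarm erases the rest of the right half in the same manner, so $U(p,q)$ wins.

($\Rightarrow$) Consider any reduction of $U(p,q)$. As long as no rule $aa\to a$ has been used, a cap can be erased only from the other half, and hence only when it is innermost. Neighbors within a half then belong to the same unit or to consecutive units, counting $\mathsf S$ as a unit. Such letters are different. Thus $aa\to a$ never applies, and a token can be woken only by a token of the other half.

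Suppose that $t$ wakes $t'$, with $t\neq\mathsf S$. Then $t$ was itself woken by some $t''$ and has been innermost ever since. At that earlier moment, the cap of $t''$ and all caps beyond it were present. Therefore $t'$ lies beyond $t''$, and $t$ has erased the caps of all units from $t''$ up to, but excluding, $t'$. Their types are in $\mathrm{Pass}(t)$. For $t=\mathsf S$, the same holds for all units before $t'$.

By induction on time, Table 1 now gives three facts:

- $\mathsf S$ wakes only $\mathsf C(1,1)$ or $\mathsf C(2,1)$.
- $\mathsf P(\mu,r)$ wakes only $\mathsf C(\mu,r+1)$.
- $\mathsf C(\mu,r)$ wakes only $\mathsf P(\mu,r)$ or $\mathsf A(\mu,r)$. It wakes the latter only if the $r$-th symbols of $g_\mu(p)\bot$ and $q\bot$ differ.

An alarm can become the last letter only after it is woken. So if $U(p,q)$ wins, then $q\neq g_\mu(p)$ for some $\mu$.

Thus $K\subseteq W(R_0,\Omega)$ if and only if $g_1(p)\neq g_2(p)$ for all $p\in\Delta^+$. □

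The second step is the delicate one. The rules of $R_0$ and the rules that check membership in $K$ can be mixed freely, and we must control the outcome on all words. We arrange that every irregular mixture provides some other way to win.

**Lemma 5.2.** *From $R_0,\Omega,K$ as in Lemma 5.1 one can construct a neighbor system $R$ over an alphabet $\Gamma$, a set $F\subseteq\Gamma$, and one further neighbor rule $\phi$, such that*
$$W(R\cup\{\phi\},F)=W(R,F)\iff K\subseteq W(R_0,\Omega).$$

*Proof.* Replace the letters by the transitions of a finite automaton for $K$. Transitions erase each other, and belong to $\Omega$, as their labels do. We may therefore assume that $K$ is the set of paths in a graph $(A,E)$ from an *initial* letter to a *final* letter. Add a vertex $e\notin A$ and edges $(a,e)$ for all final $a$.

The alphabet $\Gamma$ consists of $A$, a letter $z$, and letters $d_b,h_b,x_b$ for $b\in A\cup\{e\}$. Let $D$ be the set of all $d_b$. The system $R$ consists of $R_0$ and the rules in Table 2.

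**Table 2.** The additional rules, for $a\in A$ and $b\in A\cup\{e\}$.

| Letter | Erases on its left | Erases on its right |
|---|---|---|
| $a$ | all of $D$, and $h_e$ | $x_a$, and also $z$ if $a\in\Omega$ |
| $d_b$ | $h_e$ | $h_b$ |
| $h_a$ | $a$ | every letter |
| $h_e$ | $x_e$ | every letter |
| $x_a$ | $d_b$ for $(a,b)\in E$ | every letter except $h_a$ |
| $x_e$ | nothing | every letter except $h_e$ |
| $z$ | all of $D$, and $h_e$ | every letter |

The set $F$ consists of $\Omega$, all $x_b$, and the letters $d_a$ with $a$ initial. The rule $\phi$ is $zx_e\to x_e$.

($\Rightarrow$) Let $a_1\cdots a_n\in K\setminus W(R_0,\Omega)$, and consider
$$w=d_{a_1}a_1\cdots d_{a_n}a_n\ d_e\,z\,x_eh_e\ x_{a_n}h_{a_n}\cdots x_{a_1}h_{a_1}.$$
With $\phi$ we can erase $z,x_e,h_e,d_e,x_{a_n},a_n,h_{a_n},d_{a_n},\dots$ in this order, until only $d_{a_1}\in F$ remains.

Without $\phi$, the letter $z$ can be erased only from the left, and the only letters on its left that could do so are those of $\Omega$. While $z$ is present, the letters of $A$ on its left, with the letters of $D$ ignored, spell a word to which $a_1\cdots a_n$ reduces under $R_0$. This word never ends in $\Omega$. So $z$ is never erased.

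To the right of $z$, no letter erases an $h_b$ on its left. Hence every surviving $x_b$ is still followed by its $h_b$. The last letter is always $z$ or some $h_b$, so $w\notin W(R,F)$.

($\Leftarrow$) Assume that $K\subseteq W(R_0,\Omega)$. From now on, winning refers to $(R,F)$. By induction on reductions, it suffices to show that if $ux_ev$ wins, then $uzx_ev$ wins.

A winning word has a suffix that reduces to its own first letter $f\in F$. If this suffix lies within $x_ev$, we are done. Otherwise we drop the letters before $f$ and apply Lemma 2.1 to the cut just before $x_e$. It remains to prove the following claim.

*Claim. If $(u,v)$ is a central pair with root $f\in F$ and $v$ begins with $x_e$, then $uzv$ wins.*

Fix a construction of $(u,v)$ as in Definition 2.3. At each stage, the concatenation of the two parts wins.

**Case 1: $u$ contains a letter outside $A\cup D$.** Let $t$ be the last such letter. Write $u=u_1tu_2$ and $v=v_2v_1$, where $(u_1t,v_1)$ is the stage at which $t$ appeared. Then $z$ erases $v_2$, and $t$ erases $u_2z$. This leaves the winning word $u_1tv_1$.

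In the remaining cases $u\in(A\cup D)^+$. No letter of $u$ erases $x_e$, so $v$ begins with $x_eh_e$. Table 2 also gives:

(O) Once the left part ends in $d_e$ and the right part begins with $h_e$, only the letters $h_e$ and $x_e$ can be added, and they go to the right part.

**Case 2: $v$ contains a letter of $A\cup D\cup\{z\}$.** Write $v=x_eh_ev_2cv_1$, where $c$ is the rightmost such letter. Suppose that $h_e$ occurs in $v_1$. No letter of $v_1$ erases $h_e$ on its left, so this occurrence was added when the left part ended in $d_e$. By (O), $c$ could not have been added later, a contradiction.

So $h_e$ does not occur in $v_1$. Now $h_e$ erases $v_2$, then $c$ erases $h_e$, and then $x_e$ erases $cv_1$. The result ends in $x_e\in F$.

**Case 3: $v$ consists of letters $x_b$ and $h_b$.** Suppose that some $x_b$ has no $h$-letter to its right. Then it erases the rest of $v$, and we win. Suppose that the first $h$-letter to its right differs from $h_b$. Then that letter erases everything after it, $x_b$ erases what remains, and we win again. So we may assume:

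(∗) A letter $x_b$ is added only when the most recently added $h$-letter is $h_b$.

In the present case, Table 2 allows only the following additions.

1. $h_b$ is added when the left part ends in $d_b$.
2. $x_a$, for $a\in A$, is added when the left part ends in $a$. The letter $x_e$ is added when the right part begins with $h_e$.
3. $d_b$ is added when the right part begins with some $x_a$ such that $(a,b)\in E$.
4. $a\in A$ is added when the right part begins with $h_a$, or when the last letter of the left part erases $a$ on its right by a rule of $R_0$.

By (∗), the first letter added to the right part is an $h$-letter. By (1) and (3), the root is therefore in $D$. By (1) and (O), $u$ ends in $d_e$. Write
$$u=D_1P_1\cdots D_nP_nD_{n+1},\qquad D_i\in D^+,\quad P_i\in A^+,$$
and let $d_{b_i}$ be the last letter of $D_i$.

After an $h$-letter is added, the next letter added to the left part cannot be in $D$, by (2) and (3). So $h$-letters are added only when a block $D_i$ has just been completed, and they equal $h_{b_i}$. In particular $D_1=f$. Thus $b_1$ is initial, $b_{n+1}=e$, and $n\ge1$.

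When $D_i$ is completed, the right part is empty or begins with an $x$-letter. By (4), $h_{b_i}$ must be added before $P_i$ starts, and $P_i$ begins with $b_i$. By (∗), the right part begins with $h_{b_i}$ or $x_{b_i}$ throughout the construction of $P_i$ and $D_{i+1}$.

This has two consequences. By (3), $(b_i,b_{i+1})\in E$, so $b_1\cdots b_n\in K$. By (4), every letter of $P_i$ other than $b_i$ can be erased by its left neighbor. Erasing these letters from right to left, and then using $b_ib_i\to b_i$, gives $P_i\vdash^*b_i$.

Next each $b_i$ erases $D_i$, and $z$ erases both $D_{n+1}$ and $v$. Thus $uzv\vdash^*b_1\cdots b_nz$. By assumption, $b_1\cdots b_n$ reduces to a word ending in a letter of $\Omega$. That letter erases $z$, so $uzv$ wins. □

**Theorem 5.1.** *Given an automaton $M$ over an arbitrary alphabet and an instruction $\phi$, it is undecidable whether $L(M+\phi)=L(M)$. This holds even if all instructions, including $\phi$, erase one letter and have width two.*

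*Proof.* Take $R,F,\phi$ from Lemma 5.2 and let $\Sigma=\Gamma\cup\{\#\}$. Write the rules as instructions $(p,q,\lambda)$ and $(\lambda,q,p)$. Let $M$ consist of $R$ and the instructions
$$(\lambda,c,\$)\ \ (c\in\Gamma),\qquad (f,\#,\lambda)\ \ (f\in F),\qquad (\#,c,\lambda)\ \ (c\in\Sigma).$$
We claim that $L(M)=\Gamma^*\cup W(R,F)\,\#\,\Sigma^*$.

All words of $\Gamma^*$ are erased at the right sentinel. Consider $w\#w'$ with $w\in\Gamma^*$. The first $\#$ can be erased only by a letter of $F$ on its left, and until then only rules of $R$ act on $w$. So acceptance requires that $w$ wins. Conversely, if $w$ wins, we erase $w'$, reduce $w$ to a word ending in $F$, erase $\#$, and erase the rest at the sentinel.

The same formula holds for $M+\phi$ with $R\cup\{\phi\}$ in place of $R$. Lemmas 5.1 and 5.2 finish the proof. □

**Remark 5.1.** Width one leaves no room for a context, so width two is optimal by Theorem 4.2. If we treat $\$$ as a start symbol, the proof shows that equality of sets of sentential forms is undecidable for grammars whose productions all have the form $a\to ab$ or $a\to ba$.

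We now fix the alphabet and let the width grow. The proof simulates a grammar by context-free erasing on words of a prescribed shape. An idea of this kind was used by Vorel [16] for jumping automata.

**Theorem 5.2.** *There is a fixed automaton $M$ over $\{0,1\}$, with all contexts in $\{\lambda,¢\}\times\{\lambda,\$\}$, for which it is undecidable whether a given instruction $(¢,z,\lambda)$ is bad.*

*Proof.* Fix a deterministic Turing machine $T$ whose halting problem is undecidable and whose initial state is not halting. In the standard encoding over an alphabet $\Delta$, the nonempty words that are not halting computations of $T$ form a context-free language $L$ [6]. Let $\alpha$ encode an initial configuration followed by a separator. Then $\alpha\Delta^*\subseteq L$ if and only if $T$ does not halt from that configuration.

Every context-free language without $\lambda$ has a grammar in which each right-hand side begins and ends with a terminal [14]. Take such a grammar for $L$, with start symbol $X_0$, and add an unused terminal $\triangleright$. Identify all symbols with the numbers $1,\dots,r-1$. Define a morphism $c$ on terminals $\sigma$ and nonterminals $X$ by
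$$c(\sigma)=10^r\,10^\sigma\,10^r,\qquad c(X)=10^{2r-X}.$$
For each production $X\to\gamma$ we have $c(\gamma)=10^r\,y_\gamma\,0^r$, where $y_\gamma$ begins and ends with $1$. The instructions of $M$ are:

- $(\lambda,0^Xy_\gamma,\lambda)$ for each production $X\to\gamma$,
- $(¢,c(\sigma),\lambda)$ for each $\sigma\in\Delta$,
- $(\lambda,c(\triangleright X_0),\$)$.

Consider $c(\triangleright\beta)$, where $\beta$ is a word of grammar symbols. Its maximal blocks of zeros of length other than $r$ correspond one to one to the encoded symbols and determine them. So every occurrence of $y_\gamma$ is the displayed one inside the code of an occurrence of $\gamma$ in $\beta$. Erasing $0^Xy_\gamma$ turns this $c(\gamma)$ into $c(X)$.

The prefix instructions do not apply to $c(\triangleright\beta)$, and the suffix instruction applies only if $\beta=X_0$. Hence, for $\beta\in\Delta^*$,
$$c(\triangleright\beta)\in L(M)\iff\beta\in L.$$

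Let $\phi_\alpha=(¢,c(\triangleright\alpha),\lambda)$. If $\alpha\beta\notin L$ for some $\beta\in\Delta^*$, then $\phi_\alpha$ reduces the rejected word $c(\triangleright\alpha\beta)$ to the accepted word $c(\beta)$. So $\phi_\alpha$ is bad.

Conversely, suppose that $\alpha\Delta^*\subseteq L$, and let $w\in L(M)$. Omit from an accepting computation of $w$ all steps that use a sentinel. The other steps still apply, and they lead to $c(\beta)c(\triangleright X_0)^j$ for some $\beta\in\Delta^*$ and $j\geq0$. Therefore
$$c(\triangleright\alpha)\,w\vdash^*c(\triangleright\alpha\beta)\,c(\triangleright X_0)^j\vdash^*c(\triangleright\alpha\beta)\vdash^*\lambda,$$
and $\phi_\alpha$ is not bad. □

It follows that overestimating the width of a single fixed target can have a cost beyond every computable bound.

**Corollary 5.1.** *There is a fixed binary 1-cl-RA $M$ with the following property. There is no computable $f$ such that every target $(M,n)$ has a characteristic sample for $\mathsf{Infer}$ whose negative words have length at most $f(n)$.*

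*Proof.* Pad the automaton of Theorem 5.2. Put $\psi=(¢,c(\triangleright\alpha),1)$, and let $n$ bound the widths of $M$ and $\psi$. Every nonempty code begins with $1$, so the preceding proof shows that $\psi$ is bad exactly when $T$ halts from $\alpha$.

Suppose that it halts, and take a characteristic sample for $(M,n)$. Add the positive words of Theorem 4.1. Also add the positive words $c(\triangleright\alpha\beta)$ and $c(\beta)$ for some $\beta\ne\lambda$ with $\alpha\beta\in L$. Then $\psi$ and all useful instructions of $M$ are proposed, and the latter survive filtering. The output can be correct only if $\psi$ is discarded.

So the original sample contains a negative word witnessing that $\psi$ is bad. Given $f$, we could decide halting by searching for such a word up to length $f(n)$. □

Next we show that Theorem 4.1 fails completely for $k=2$. We use sweeps between the sentinels, as in [4, Example 4.3]. Machine simulations by insertions also appear in [10, 11]. A coloring lets us manage with contexts of length two.

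**Theorem 5.3.** *There is no computable $f$ with the following property: for every 2-cl-RA $M=(\Sigma,I)$ of width at most five, there is a set of accepted words of length at most $f(\mathsf{size}(M))$ from which $\mathsf{Assumptions}_{cl1}$ proposes all members of some $J\subseteq I$ that accepts $L(M)$.*

*Proof.* Let $T$ be a deterministic Turing machine started on the empty tape. We describe $M$ backwards, by insertions.

A letter has a color in $\{1,\dots,5\}$, a direction, two *expected colors*, and a payload from a finite set. Sentinels have color $0$. An occurrence of a letter is *live* if the next two symbols in its direction exist and have the expected colors.

One instruction inserts into $\lambda$ a word of two letters. The first is live and points right, and the second is not live. The other instructions let a live letter $p$ jump over the adjacent letter $a$ and insert one new letter just beyond $a$, unless the payload of $p$ is *stop*. Contexts of length two suffice to check that $p$ is live. The new letter is chosen from the contexts as follows.

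- Its color is the least one that no context letter expects at its position. At most four colors are excluded.
- Its direction is that of $p$, reversed if it would point at an adjacent sentinel.
- Its expected colors are the true ones, which are visible in the contexts.
- Its payload is a function of $p$, $a$, and whether the direction was reversed.

After the insertion, no old letter that looks at the new position is live, and this includes $p$. All other old letters see the same symbols as before. So the new letter is the only live one, and $L(M)$ is a single chain of words.

A *sweep* consists of the insertions up to and including the next reversal. If a sweep inserts $q_1,\dots,q_j$, the next one starts from $q_j$ and inserts $2j$ letters. At its even steps other than the last, it jumps over $q_{j-1},\dots,q_1$.

Let each payload hold a finite control state and an output word of bounded length. Each sweep can then apply a fixed finite-state transducer to the reversed output of the previous sweep. One step of $T$ is such a transduction, in either reading direction. So we can let sweep $i$ output the $i$-th configuration of $T$, mirrored for even $i$. A sweep that finds a halting configuration ends with the payload *stop*.

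If the $t$-th configuration is halting, the chain ends in a word $w$ of length $2^t+1$. This is the only accepted word containing a stop letter. The instruction that inserted this letter belongs to every $J\subseteq I$ accepting $L(M)$, and it is proposed only if $w\in S^+$. Hence $2^t<f(\mathsf{size}(M))$, and $f$ would decide halting. □

We can now state the classification.

**Theorem 5.4.** *For every class $\mathcal C(k,l,m)$ the following are equivalent:*

1. *The equivalence problem is undecidable.*
2. *No learner has computably bounded samples.*
3. *$k\ge1$, $l\ge2k+1$, $m\ge2$, and at least one of $l$ and $m$ is infinite.*

*In all other cases $\mathsf{Infer}$ has computably bounded samples.*

*Proof.* By Lemma 3.1 it suffices to compare (1) and (3). If (3) fails, Theorem 4.2 applies. Suppose that (3) holds. If $m=\infty$, pad the automata of Theorem 5.1, which gives width at most $2k+1$. If $l=\infty$, pad the automata $M$ and $M+\phi_\alpha$ of Theorem 5.2. □

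## 6. Conclusion

We have determined for which context lengths, widths and alphabet sizes Černo's identification theorem can be supplemented by a computable bound on the samples. Whenever any learner has such a bound, his algorithm has one too. With contexts of length one there is no such bound, either for width three over unbounded alphabets or for unbounded width over two letters. Our lower bounds concern the length of the words needed for exact identification. They do not concern the number of words, or approximate learning.

Two questions remain. We do not know the exact growth of the samples in the decidable case $l\le2k$. We also do not know whether equivalence is decidable when every instruction has the form $(\lambda,z,\lambda)$ or $(¢,z,\$)$, which lies between the cases of Theorems 4.2 and 5.2.
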